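# A Cutting Plane Method with Few Function Evaluations for Generally Convex MINLP Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies Mixed-Integer NonLinear Programming (MINLP) problems whose objective and constraint functions are $f^\circ$-pseudoconvex. The $n$ continuous variables lie in a polytope. The $m$ integer variables range over the integer points of a polytope, and each takes at most $B$ consecutive values. We give a deterministic cutting plane method that needs no $\alpha$ coefficients, no Slater point and no assumption on accumulation points. Given a Lipschitz bound in the continuous variables, it reaches relative accuracy $\tau$ in the objective and the constraints after
$$O\big(2^m\log^2(m+1)\,\log B\,(1+n\log(1/\tau))\big)$$
evaluations of the functions and a subgradient. For convex pure integer problems this replaces the factor $m$ in the centerpoint bound by $\log^2(m+1)$. For convex problems with any fixed number of continuous variables, a variant is optimal up to a factor $O(\log^2(m+1))$. The bounds count evaluations, not arithmetic operations.

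**Keywords:** Nonsmooth MINLP; Cutting plane method; Generalized convexity; Information complexity; Centerpoint; Additive energy

## 1 Introduction

In many MINLP models the nonlinear functions are expensive to evaluate. It is then natural to ask how many evaluations a cutting plane method needs.

Eronen, Mäkelä and Westerlund [9] extended the $\alpha$ECP method to nonsmooth $f^\circ$-pseudoconvex functions. For a linear objective they proved convergence to a global minimum, provided that sufficiently large $\alpha$ coefficients are known in advance [9, Theorem 3.7]. For an $f^\circ$-pseudoconvex objective they obtained an $\varepsilon_g$-feasible global minimum, assuming also that the iterates have at most one accumulation point [9, Theorem 4.4]. Neither theorem bounds the number of evaluations. The later supporting hyperplane methods [8, 18] use line searches in place of the $\alpha$ coefficients, and their convergence theorems are qualitative as well.

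The best bounds known to us concern convex problems and come from the centerpoint method of Oertel [15] and Basu and Oertel [3]. For pure integer problems it needs $O(m2^m\log B)$ evaluations, whereas the lower bound is $\Omega(2^m\log B)$ [1, 3]. With $n$ continuous variables the upper bound exceeds the lower bound of Basu, Jiang, Kerger and Molinaro [2] by a factor of order $m+n$. Oertel's conjecture on mixed-integer centerpoints, recently disproved in [4], was aimed at the dependence on $n$. It would not have changed the pure integer bound.

In this article we reduce the factor $m$ to $\log^2(m+1)$ and carry the result over to the functions considered in [9]. The main result, Theorem 4.4, gives finite termination with an explicit bound and uses neither of the two assumptions of [9]. The bound requires the integer domain to consist of the integer points of a polytope, and a prescribed accuracy requires a Lipschitz bound. For convex problems the remaining gap to the lower bound is $O(\log^2(m+1))$ for fixed $n$, and $O(\log^2(m+1)\log B)$ in general.

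The new ingredient is the choice of the trial points. A centerpoint is chosen to remove many integer points. We also choose points that remove many copies of a certain additive pattern. The analysis combines Doignon's theorem [7], used as in [3, 15], with Shao's bound on additive energy [17]. The continuous variables are handled by the classical method of centers of gravity (see [14]). Unlike in $\alpha$ECP, the trial points are found by enumeration instead of MILP subproblems, and we make no claim about running time.

Section 2 collects the tools. Section 3 gives and analyses the rule for the integer variables, and Section 4 applies it to $f^\circ$-pseudoconvex problems. Section 5 compares the results with lower bounds, and Section 6 concludes.

## 2 Preliminaries

Throughout, $m\ge1$ and $B\ge2$ are integers, $M=2^m$ and $Q=\{0,\dots,B-1\}^m$. Logarithms are natural unless a base is shown. Implied constants are absolute unless $n$ is said to be fixed.

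**Definition 2.1.** [5] For a locally Lipschitz continuous function $f$ put
$$f^\circ(z;d)=\limsup_{w\to z,\ t\to0^+}\frac{f(w+td)-f(w)}{t},\qquad \partial f(z)=\{\xi\mid \xi^Td\le f^\circ(z;d)\text{ for all }d\}.$$
The set $\partial f(z)$ is nonempty, and its elements are called *subgradients*.

**Definition 2.2.** A locally Lipschitz continuous function $f$ is *$f^\circ$-pseudoconvex* if $f^\circ(z;w-z)<0$ whenever $f(w)<f(z)$.

Convex functions belong to this class (see [9]). Every function in the class satisfies
$$f(w)<f(z)\quad\Longrightarrow\quad \xi^T(w-z)<0\ \text{ for all }\xi\in\partial f(z).\tag{1}$$

**Definition 2.3.** A set $T\subset\mathbb Z^m$ is *lattice-convex* if $T=\mathbb Z^m\cap\operatorname{conv}T$. The empty set is allowed.

The integer points of any convex set form a lattice-convex set.

**Theorem 2.4.** *If finitely many convex subsets of $\mathbb R^m$ have no common integer point, then some $2^m$ or fewer of them have no common integer point.*

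*Proof.* See [7]. □

For $P\subset\mathbb R^n\times\mathbb R^m$ write $P_y=\{x\mid (x,y)\in P\}$.

**Theorem 2.5.** *Let $n\ge1$.*

(i) *If $A\subset\mathbb R^n$ is bounded, convex and of positive volume, then a halfspace whose boundary passes through the centroid of $A$ contains at most the fraction $1-1/e$ of its volume.*

(ii) *If $P\subset\mathbb R^n\times\mathbb R^m$ is bounded and convex, then $(\operatorname{vol}P_y)^{1/n}$ is concave on $\{y\mid P_y\ne\emptyset\}$.*

(iii) *Every convex body $A\subset\mathbb R^n$ satisfies $[-1,1]^n\subset A\subset[-n^{3/2},n^{3/2}]^n$ in suitable affine coordinates.*

*Proof.* Part (i) is Grünbaum's theorem [10]. Part (ii) follows from the Brunn–Minkowski inequality [16], and (iii) from John's theorem [11]. □

The *additive energy* $E(A)$ of a finite set $A$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. The next bound is due to Shao, following [12] and [6].

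**Theorem 2.6.** *There is an absolute constant $c\in(0,1/2]$ such that, with $\gamma=c/\log B$, every $A\subset Q$ satisfies $E(A)\le|A|^{3-2\gamma}$.*

*Proof.* See [17, Theorem 1.1]. □

We keep this value of $\gamma$. Note that $\gamma<1$ and that $\gamma$ does not depend on $m$.

**Lemma 2.7.** *Let $U,V\subset Q$ and $W\subset\mathbb Z^m$ have at most $D$ elements each. Then at most $D^{2-\gamma}$ pairs $(u,v)\in U\times V$ satisfy $v+u\in W$. The same holds for $v-u$.*

*Proof.* Let $r(w)$ count the pairs with $v+u=w$. Let $r_U(d)$ count the pairs in $U^2$ with difference $d$, and define $r_V$ likewise. By the Cauchy–Schwarz inequality and Theorem 2.6,
$$\sum_w r(w)^2=\sum_d r_U(d)r_V(d)\le\sqrt{E(U)E(V)}\le D^{3-2\gamma}.$$
A second application gives $\sum_{w\in W}r(w)\le(D\cdot D^{3-2\gamma})^{1/2}=D^{2-\gamma}$. For differences use $E(-U)=E(U)$. □

The last tool is the standard count of complete bipartite subgraphs, which goes back to [13].

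**Lemma 2.8.** *Let $G\subset U\times V$, where $|U|,|V|\le a$ and $a>0$, and let $p,q$ be positive integers. At least $a^{p+q}(|G|/a^2)^{pq}$ tuples in $U^p\times V^q$ satisfy $(u_i,v_j)\in G$ for all $i,j$.*

*Proof.* Regard $G$ as a bipartite graph. For $\mathbf v\in V^q$ let $\nu(\mathbf v)$ be the number of common neighbours of its entries. By Hölder's inequality,
$$\sum_{\mathbf v}\nu(\mathbf v)=\sum_{u\in U}\deg(u)^q\ge a^{1-q}|G|^q.$$
By the same inequality, the required number is $\sum_{\mathbf v}\nu(\mathbf v)^p\ge a^{q(1-p)}(a^{1-q}|G|^q)^p$. □

## 3 The selection of the integer variables

We describe the search for the integer variables as a game.

- A *position* is a lattice-convex set $T\subset Q$.
- A *move* is a point $y\in T$ chosen by us.
- The opponent gives a *reply*, which is any lattice-convex set $T'\subset T\setminus\{y\}$. It becomes the new position.

The set $T\setminus T'$ is the *cap* of the reply. The game ends when the position is empty.

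**Lemma 3.1.** *Fix a reply $T_y$ to every $y\in T$. Then at most $M$ of the caps $T\setminus T_y$ cover $T$.*

*Proof.* Assume $T\ne\emptyset$. A common integer point $y$ of the sets $\operatorname{conv}T_{y'}$, $y'\in T$, would belong to $T$ and to $T_y$, which is impossible. By Theorem 2.4, at most $M$ of the replies already have empty intersection. □

In particular, every nonempty position $T$ has a *centerpoint*, that is, a point all of whose replies remove at least $|T|/M$ points. Playing only centerpoints gives the bound $O(M\log|Q|)=O(mM\log B)$ of [3].

We shall often use the following consequence of lattice-convexity:
$$\text{if } u,u'\in T \text{ and } \tfrac12(u+u') \text{ lies in a cap, then } u \text{ or } u' \text{ lies in that cap.}\tag{2}$$

### 3.1 The selection algorithm

Large positions are reduced in *phases*. Suppose that the current position has $Ms$ points and that $k=\gamma\log s\ge4000$. The phase starting there has the fixed parameters $s$, $k$ and
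$$\delta=e^{-k/200},\qquad \ell=\left\lfloor\frac{k}{200\log(8k^2)}\right\rfloor,\qquad D=\frac{4ks}{\delta}.\tag{3}$$
It lasts as long as the position has more than $\delta Ms$ points. Since $k\ge4000$, we have
$$\ell\ge1,\qquad (8k^2)^{-\ell}\ge\delta,\qquad \delta\le\tfrac14,\qquad \ell^6\le e^{k/2}.\tag{4}$$

A point $y\in T$ is *deep* if every reply $T'$ to $y$ satisfies
$$|T'|\le(1-k/M)\,|T|.\tag{5}$$
Let $T_0$ be the first position of the phase without a deep point, if there is one. For $u,v\in T_0$ put
$$U(v)=\{u\in T_0\mid 2v-u\in T_0\},\qquad V(u)=\{v\in T_0\mid 2v-u\in T_0\},$$
and let $A=\{u\in T_0\mid |V(u)|\le D\}$. These sets stay fixed for the rest of the phase.

A *pattern* of a position $T\subset T_0$ is a tuple $(u_0,\dots,u_\ell;v_0,\dots,v_{2\ell})\in A^{\ell+1}\times T_0^{2\ell+1}$ such that
$$2v_j-u_i\in T\quad\text{for all } i,j.$$
Repeated entries are allowed. Let $F(T)$ be the number of patterns of $T$. It cannot increase when $T$ shrinks.

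A point $y\in T$ is *good* if every reply $T'$ to $y$ satisfies (5) or
$$F(T')\le\Big(1-\frac{\ell^2}{8M}\Big)F(T).\tag{6}$$

**Algorithm 3.1.** After every move, $T$ is replaced by the reply.

0. Let $T$ be the initial position.
1. If $T=\emptyset$, stop. Set $s=|T|/M$ and $k=\gamma\log s$. If $k<4000$, play a centerpoint and repeat this step. Otherwise start a phase with the parameters (3).
2. While $|T|>\delta Ms$ and $T$ has a deep point, play a deep point.
3. If $|T|\le\delta Ms$, go to step 1. Otherwise set $T_0=T$ and form the set $A$.
4. While $|T|>\delta Ms$, play a deep point if there is one, and a good point otherwise. Then go to step 1.

Each choice can be made by finite enumeration. The existence of good points is proved in Lemma 3.5.

### 3.2 The convergence proof

A pattern has only $3\ell+2$ entries, but we shall see that most patterns are destroyed by at least $\ell^2/4$ different caps of a cover. This difference is the source of the improvement.

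In Lemmas 3.2–3.5 we consider one phase in which $T_0$ is defined, and we write $\bar F=MD^{3\ell+2}$.

**Lemma 3.2.** *We have $|U(v)|\le 2ks\le D$ for all $v\in T_0$, and $|T_0\setminus A|\le\delta Ms/2$. Moreover, $F(T)\le\bar F$ for every position $T\subset T_0$.*

*Proof.* The point $v$ is not deep in $T_0$, so it lies in a cap with fewer than $k|T_0|/M\le ks$ points. By (2), this cap contains $u$ or $2v-u$ for each $u\in U(v)$. Hence $|U(v)|\le2ks$. It follows that
$$\sum_{u\in T_0}|V(u)|=\sum_{v\in T_0}|U(v)|\le2kMs^2,$$
so at most $2kMs^2/D=\delta Ms/2$ points $u$ have $|V(u)|>D$.

In a pattern there are at most $Ms\le MD$ choices for $u_0$. All the $v_j$ lie in $V(u_0)$, and $u_1,\dots,u_\ell$ lie in $U(v_0)$. Both sets have at most $D$ elements, which gives $F(T)\le\bar F$. □

In the next two lemmas, $T\subset T_0$ is a position with $|T|=Mt$ and $\delta s<t\le s$. We suppose that
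$$T \text{ is covered by caps } C_1,\dots,C_H \text{ of replies from } T,\quad H\le M,\quad |C_h|\le kt.\tag{7}$$
The sets $Z_h=C_h\setminus(C_1\cup\dots\cup C_{h-1})$ partition $T$, and we call them *cells*. Each cell has at most $kt\le D$ points.

We first show that small caps force many patterns.

**Lemma 3.3.** *If (7) holds, then $F(T)\ge\delta^{21\ell}\bar F$.*

*Proof.* Lemma 3.2 gives $|T\cap A|\ge Mt/2$. There are $M$ residue classes modulo 2. By the Cauchy–Schwarz inequality, at least $Mt^2/4$ ordered pairs $(u,u')\in(T\cap A)^2$ satisfy $u\equiv u'\pmod 2$.

The midpoint $v$ of such a pair belongs to $T$, and hence to one cell $Z_h$. By (2), $u$ or $u'$ lies in $C_h$. Exchanging $u$ and $u'$ does not change $v$, so at least half of the pairs have $u\in C_h$. Since $(u,v)$ determines the pair, the sets
$$G_h=\{(u,v)\in(C_h\cap A)\times Z_h\mid 2v-u\in T\}$$
satisfy $\sum_h|G_h|\ge Mt^2/8$.

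Apply Lemma 2.8 to each $G_h$ with $a=kt$, $p=\ell+1$ and $q=2\ell+1$. The tuples obtained are patterns of $T$. Different $h$ give different patterns because the cells are disjoint. By Hölder's inequality and $H\le M$,
$$F(T)\ge a^{p+q}\sum_h\Big(\frac{|G_h|}{a^2}\Big)^{pq}\ge M a^{p+q}(8k^2)^{-pq}.$$
Here $a\ge k\delta s=\delta^2D/4\ge\delta^3D$, while $p+q=3\ell+2\le5\ell$ and $pq\le6\ell^2$. Using (4) we obtain $F(T)\ge MD^{3\ell+2}\,\delta^{15\ell}\,\delta^{6\ell}$. □

With a pattern of $T$ we associate the *grid points*
$$w(i,j,j')=v_j+v_{\ell+j'}-u_i,\qquad (i,j,j')\in\{1,\dots,\ell\}^3.$$
This integer point is the midpoint of $2v_j-u_i$ and $2v_{\ell+j'}-u_i$. Therefore
$$\text{all grid points of a pattern of a position lie in that position.}\tag{8}$$
A pattern of $T$ is *concentrated* if its grid points meet fewer than $\ell^2/4$ cells.

**Lemma 3.4.** *If (7) holds, then at most $F(T)/2$ patterns of $T$ are concentrated.*

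*Proof.* A *coincidence* is a pair of index triples that differ in at least two positions and whose grid points lie in the same cell. Two coincidences are *disjoint* if they have no index in common in any of the three positions. Put $r=\lceil\ell/4\rceil$.

We claim that a concentrated pattern has $r$ pairwise disjoint coincidences. Take a maximal family of pairwise disjoint coincidences, and suppose that it has fewer than $\ell/4$ members. Each member uses at most two indices in each position. We can thus choose $b=\lceil\ell/2\rceil$ unused indices in each position.

By maximality there is no coincidence among the resulting $b^3$ triples. So any two of them whose grid points share a cell differ in exactly one position. A set of triples with this property lies on an axis-parallel line, and hence has at most $b$ members. The grid points therefore meet at least $b^2\ge\ell^2/4$ cells. This proves the claim.

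We now count the concentrated patterns. There are at most $MD^2$ choices for $u_0\in A$ and $v_0\in V(u_0)$. There are at most $\ell^{6r}$ choices for the index triples of $r$ disjoint coincidences. Fix these choices. The remaining $3\ell$ entries satisfy $u_i\in U(v_0)$ and $v_j\in V(u_0)$, so each ranges over a fixed subset of $Q$ with at most $D$ elements.

In each coincidence mark two entries that occur in its second triple but not in its first. Choose all unmarked entries, which can be done in at most $D^{3\ell-2r}$ ways. By disjointness, this fixes every entry of each coincidence except its own two marked ones. In particular, it fixes the first grid point, and hence the cell in which the second one must lie.

The sum or the difference of the two marked entries must then lie in a fixed translate of that cell. By Lemma 2.7 there are at most $D^{2-\gamma}$ choices for them.

Since $D^{-\gamma}\le s^{-\gamma}=e^{-k}$, the number of concentrated patterns is at most
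$$MD^2\,\ell^{6r}\,D^{3\ell-2r}\,D^{(2-\gamma)r}\le\bar F\,(\ell^6e^{-k})^r\le\bar Fe^{-k\ell/8}=\delta^{25\ell}\bar F,$$
where we used (4). By Lemma 3.3 this is at most $\delta^{4\ell}F(T)\le F(T)/2$. □

**Lemma 3.5.** *Let $T\subset T_0$ be a position with $|T|>\delta Ms$ and without a deep point. Then $F(T)\ge\delta^{21\ell}\bar F$, and $T$ has a good point.*

*Proof.* Every $y\in T$ has a reply violating (5). Lemma 3.1 gives a cover as in (7), and Lemma 3.3 gives the first assertion.

Suppose that no point is good. Then every $y\in T$ has a reply violating both (5) and (6). Applying Lemma 3.1 to these replies, we obtain a cover as in (7) that also satisfies
$$F(T)-F(T\setminus C_h)<\frac{\ell^2}{8M}F(T),\qquad h=1,\dots,H.\tag{9}$$
If a pattern has a grid point in $Z_h$, then by (8) it is not a pattern of the reply $T\setminus C_h$. By Lemma 3.4, at least half of the patterns of $T$ have grid points in at least $\ell^2/4$ cells. Hence
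$$\sum_{h=1}^H\big(F(T)-F(T\setminus C_h)\big)\ge\frac{\ell^2}{8}F(T).$$
As $H\le M$, this contradicts (9). □

Thus Algorithm 3.1 is well defined. It remains to count its moves.

**Lemma 3.6.** *A phase with parameter $k$ takes $O(M\log k)$ moves.*

*Proof.* Let $N_1$ be the number of moves of the phase whose reply satisfies (5). Before the last of them, the position has more than $\delta Ms$ points and at most $e^{-k(N_1-1)/M}Ms$ points. Hence $N_1\le1+M/200$.

Let $N_2$ be the number of the other moves. Each of them is a good point played in step 4 at a position without a deep point, and its reply satisfies (6). Before the last of them, Lemmas 3.2 and 3.5 give
$$\delta^{21\ell}\bar F\le F(T)\le e^{-(N_2-1)\ell^2/(8M)}\,\bar F.$$
Since $\ell\ge k/(400\log(8k^2))$, it follows that
$$N_2\le1+\frac{168\,Mk}{200\,\ell}\le1+336\,M\log(8k^2).\qquad\square$$

The following theorem collects the results of this section.

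**Theorem 3.7.** *From any lattice-convex subset of $Q$, and for any replies, Algorithm 3.1 reaches the empty position in $O(2^m\log^2(m+1)\log B)$ moves.*

*Proof.* Since $s\le B^m$, we always have $k\le cm\le m$. Each phase therefore takes $O(M\log(m+1))$ moves.

A phase multiplies $s$ by at most $\delta$, so it replaces $k$ by at most $k+\gamma\log\delta=(1-\gamma/200)k$. Thus there are at most $1+200\gamma^{-1}\log m=O(\log(m+1)\log B)$ phases.

After the phases, $|T|\le Me^{4000/\gamma}$. At most $1+4000M/\gamma$ centerpoints reduce the size to at most $M$. At most $M$ further moves end the game, because each move removes a point. This last part takes $O(M\log B)$ moves. □

## 4 $f^\circ$-pseudoconvex objective and constraint functions

Consider the problem
$$\min f(z)\quad\text{s.t.}\quad g_j(z)\le0,\ \ j=1,\dots,J,\qquad z=(x,y)\in X\times Y.\tag{GP}$$
We make the following assumptions.

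- The functions $f,g_j:\mathbb R^{n+m}\to\mathbb R$ are $f^\circ$-pseudoconvex.
- The set $X\subset\mathbb R^n$ is a compact convex polytope with interior points. Otherwise one works in its affine hull.
- The set $Y$ is lattice-convex and, after a translation, contained in $Q$.

We allow $n=0$, in which case $X$ is a single point of volume 1.

Put $\hat g=\max_jg_j$. A point $z\in X\times Y$ is *$\varepsilon_g$-feasible* if $\hat g(z)\le\varepsilon_g$. Let $K$ be a common Lipschitz constant on $X$ of the functions $f(\cdot,y)$ and $g_j(\cdot,y)$, $y\in Y$. It exists by compactness. One *evaluation* gives the function values at a point and one subgradient of one of the functions.

The method maintains a convex set $P$, initially $X\times\operatorname{conv}Y$. A *cut* at a trial point $z$ replaces $P$ by
$$P\cap\{w\mid\xi^T(w-z)<0\}.\tag{10}$$
For (GP) we take
$$\xi\in\partial g_j(z)\ \text{ with } g_j(z)=\hat g(z)\ \text{ if }\hat g(z)>\varepsilon_g,\qquad \xi\in\partial f(z)\ \text{ otherwise.}\tag{11}$$
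For a violated constraint, the halfspace in (10) is the union over $\alpha>0$ of the halfspaces $g_j(z)+\alpha\xi^T(w-z)\le0$ used in [9]. This is why no coefficient has to be known.

Fix a relative accuracy $\tau\in(0,1]$ and put
$$S(P)=\{y\in Y\mid\operatorname{vol}P_y\ge\tau^n\operatorname{vol}X\}.$$
The real vectors $y$ satisfying this inequality form a convex set. For $n\ge1$ this follows from Theorem 2.5 (ii), and for $n=0$ the set is $P$ itself. Hence $S(P)$ is lattice-convex.

**Algorithm 4.1.**

0. Give $\varepsilon_g\ge0$ and $\tau\in(0,1]$. Set $P=X\times\operatorname{conv}Y$ and start Algorithm 3.1 from the position $S(P)=Y$.
1. If $S(P)=\emptyset$, stop and return an $\varepsilon_g$-feasible trial point with the least value of $f$, if there is one. Otherwise let $y$ be the next move of Algorithm 3.1.
2. Let $x$ be the centroid of $P_y$. Make an evaluation at $z=(x,y)$ and apply the cut (10), (11).
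3. If $y\in S(P)$, go to step 2. Otherwise give $S(P)$ to Algorithm 3.1 as the reply and go to step 1.

We call $P$ *exhausted* if it contains no set $(x+\tau X)\times\{y\}$ with $x\in\mathbb R^n$ and $y\in Y$. The next two lemmas hold for arbitrary vectors $\xi$ in (10).

**Lemma 4.1.** *Algorithm 4.1 stops with $P$ exhausted after*
$$O\big(2^m\log^2(m+1)\,\log B\,(1+n\log(1/\tau))\big)\tag{12}$$
*cuts.*

*Proof.* If the $x$-part of $\xi$ is zero, a cut in step 2 makes $P_y$ empty. Otherwise it multiplies $\operatorname{vol}P_y$ by at most $1-1/e$, by Theorem 2.5 (i). So $y$ leaves $S(P)$ after at most $1+en\log(1/\tau)$ cuts.

The new set $S(P)$ is lattice-convex, is contained in the previous position and omits $y$. It is therefore a valid reply, and Theorem 3.7 bounds the number of moves. At the end $\operatorname{vol}P_y<\operatorname{vol}(\tau X)$ for all $y\in Y$, so $P$ is exhausted. □

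When $n$ is small and $B$ is large, it is better to discretize the continuous variables. We call the resulting method the *grid variant*. It uses the same cuts and the same rule for the returned point.

**Lemma 4.2.** *For $n\ge1$, trial points in $X\times Y$ can also be chosen so that $P$ is exhausted after*
$$O\big(2^{m+n}\log^2(m+n+1)\,\log(B+n/\tau)\big)\tag{13}$$
*cuts.*

*Proof.* Choose coordinates for $X$ as in Theorem 2.5 (iii). Run Algorithm 3.1 in dimension $n+m$ on the positions
$$\{(v,y)\in\mathbb Z^{n+m}\mid(\tau v,y)\in P\}.$$
They are lattice-convex, and each coordinate takes at most $\max\{B,\,1+2n^{3/2}/\tau\}$ consecutive values.

For a move $(v,y)$ make one cut at $(\tau v,y)$. It removes that point, so it yields a valid reply. Theorem 3.7 now gives (13). Every translate of $\tau X$ contains a cube of side $2\tau$, and hence a point of $\tau\mathbb Z^n$. Thus $P$ is exhausted when the position is empty. □

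**Lemma 4.3.** *Suppose that (GP) is feasible with optimal value $f^*$, and that*
$$\tau K\operatorname{diam}X\le\min\{\varepsilon_f,\varepsilon_g\}.\tag{14}$$
*If the cuts (10), (11) exhaust $P$, then some trial point $z$ is $\varepsilon_g$-feasible and satisfies $f(z)\le f^*+\varepsilon_f$.*

*Proof.* Let $(x^*,y^*)$ be a global minimum and put $W=((1-\tau)x^*+\tau X)\times\{y^*\}$. This set lies in the initial $P$. By (14), every $w\in W$ satisfies $\hat g(w)\le\varepsilon_g$ and $f(w)\le f^*+\varepsilon_f$.

Since $P$ is exhausted, some $w\in W$ has been removed by a cut at a trial point $z$. Thus $\xi^T(w-z)\ge0$. If $\hat g(z)>\varepsilon_g$, then the constraint selected in (11) has $g_j(w)<g_j(z)$, contrary to (1). So $z$ is $\varepsilon_g$-feasible and $\xi\in\partial f(z)$. Now (1) gives $f(z)\le f(w)\le f^*+\varepsilon_f$. □

We can now state the main result.

**Theorem 4.4.** *Let (GP) satisfy the assumptions of this section, and let $\varepsilon_f,\varepsilon_g\ge0$ and $\tau\in(0,1]$ satisfy (14). Algorithm 4.1 stops after*
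$$O\big(2^m\log^2(m+1)\,\log B\,(1+n\log(1/\tau))\big)$$
*evaluations, all at points of $X\times Y$. If (GP) is feasible, it returns an $\varepsilon_g$-feasible point $z$ with $f(z)\le f^*+\varepsilon_f$. For $n\ge1$ the grid variant does the same with the bound (13).*

*For $n=0$, an exact global minimum is found, or infeasibility is established, after $O(2^m\log^2(m+1)\log B)$ evaluations.*

*Proof.* Each cut uses one evaluation, so Lemmas 4.1–4.3 give the first part. For $n=0$ we have $\operatorname{diam}X=0$, and (14) holds with $\tau=1$ and $\varepsilon_f=\varepsilon_g=0$. □

Convergence does not require knowledge of $K$.

**Corollary 4.5.** *Let (GP) be feasible, and run Algorithm 4.1 with $\varepsilon_g=2^{-i}$ and $\tau=4^{-i}$ for $i=1,2,\dots$. For all large $i$ it returns a point $z^i$, and every accumulation point of $(z^i)$ is a global minimum of (GP).*

*Proof.* For large $i$, condition (14) holds with $\varepsilon_f=2^{-i}$. Then $\hat g(z^i)\le2^{-i}$ and $f(z^i)\le f^*+2^{-i}$. The claim follows because the functions are continuous and $X\times Y$ is closed. □

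In [9] the set $Y$ may be any finite set. In that case one may take any $y\in S(P)$ in step 1. Lemma 4.3 and Corollary 4.5 remain valid, but our bound on the number of evaluations becomes $|Y|(1+en\log(1/\tau))$.

## 5 Examples

The first example, taken from [3], shows that Theorem 3.7 is optimal up to the factor $\log^2(m+1)$. Start from $\{0,1\}^{m-1}\times\{0,\dots,B-1\}$, which consists of $2^{m-1}$ parallel segments. A subset meeting every segment in an interval is lattice-convex. The opponent may therefore remove only the played point and the shorter side of its interval. An interval with $b$ points then keeps at least $\lfloor b/2\rfloor$ of them. Hence every strategy needs at least $2^{m-1}(\lfloor\log_2B\rfloor+1)$ moves.

The second example is the convex model of [1, 2]. A convex function $f$ is minimized over $C\cap(\mathbb R^n\times\mathbb Z^m)$, where $C\subset[-R,R]^{n+m}$ is closed and convex. For integer $y\in[-R,R]^m$, the function $f(\cdot,y)$ is $K$-Lipschitz on $[-R,R]^n$ in the maximum norm. If $(x^*,y^*)$ is optimal, then $C_{y^*}$ contains a cube $\Gamma$ of side $2\rho$.

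The oracle gives values and subgradients of $f$. It also either confirms that $z\in C$ or gives a vector $\xi$ with $\xi^T(w-z)<0$ for all $w\in C$. The task is to find a feasible point with value at most $f^*+\varepsilon$, if the problem is feasible.

**Theorem 5.1.** *Let $R\ge2$, $0<\rho\le1$ and $0<\varepsilon\le K$, and put $\Lambda=\log(KR/(\rho\varepsilon))$. The convex problem can be solved deterministically with the numbers of oracle calls given in the last column of Table 1.*

*Proof.* Take $X=[-R,R]^n$ and $Y=[-R,R]^m\cap\mathbb Z^m$. Put $\lambda=\varepsilon/(2KR)$ and $\tau=\lambda\rho/R$. In (10) use the separating vector if $z\notin C$, and a subgradient of $f$ otherwise. Return the best feasible trial point.

The set $(x^*+\lambda(\Gamma-x^*))\times\{y^*\}$ lies in $C$, and $f\le f^*+\varepsilon$ on it. Its first factor is a translate of $\tau X$. Once $P$ is exhausted, one of its points $w$ has been removed. A separating vector cannot remove $w$, so the cut was made at a feasible point $z$, and $f(z)\le f(w)$ by convexity.

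Finally, $\log B=O(\log R)=O(\Lambda)$ and $\log(1/\tau)\le3\Lambda$. Lemma 4.1 gives the first and third rows of the table, and Lemma 4.2 gives the second. □

**Table 1:** Orders of the number of oracle calls in the convex model. The lower and centerpoint bounds are from [1, Theorem 4.2] and [2, Table 1 and Corollary 8]. In the second row the constants depend on $n$.

| Continuous variables | Lower bound | Centerpoint bound | Theorem 5.1 |
|---|---|---|---|
| $n=0$ | $2^m\log R$ | $m\,2^m\log R$ | $2^m\log^2(m+1)\log R$ |
| fixed $n\ge1$ | $2^m\Lambda$ | $m\,2^m\Lambda$ | $2^m\log^2(m+1)\,\Lambda$ |
| any $n\ge1$ | $2^mn\Lambda$ | $(m+n)\,2^mn\Lambda$ | $2^mn\Lambda\log^2(m+1)\log R$ |

In the third row the new bound is the smaller one when $\log^2(m+1)\log R=o(m+n)$. This holds, for instance, when $R$ is polynomial in $m+n$.

## 6 Conclusions

We have given a cutting plane method for MINLP problems with $f^\circ$-pseudoconvex objective and constraint functions. It converges without known $\alpha$ coefficients and without a unique accumulation point. If the integer domain is lattice-convex and a Lipschitz bound is known, it reaches a prescribed accuracy within an explicit number of evaluations. For convex problems with a fixed number of continuous variables, the gap between the upper and lower bounds falls from order $m$ to order $\log^2(m+1)$.

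We have not determined whether this last factor is necessary, nor whether the factor $\log R$ in the third row of Table 1 can be removed. The constants are large and the trial points are chosen by enumeration, so an efficient implementation remains open as well.
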